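# Second-Order False Positive Rates for Scans of a Poisson Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scans of sequencing data maximize a Poisson log likelihood ratio over a location, in which it jumps, and over nuisance parameters, in which it is smooth. Zhang, Yakir, Xia and Siegmund gave a first-order approximation to the false positive rate of such scans. We prove an explicit approximation whose relative error at threshold $x$ is $O(1/x)$, and show that this order cannot be improved. The result allows any number of smooth parameters, a non-homogeneous rate, and discrete or continuous scanning. It is uniform in the length of the scan and in the coverage, from large deviations to the Gaussian limit. The approximation contains an edge term, without which the error has exact order $x^{-1/2}$. We verify the conditions for two statistics used to detect insertions and deletions.

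## 1. Introduction

A local genomic signal is usually sought by moving a window along the genome and scoring the reads inside it. The size and frequency of a variant are unknown, so the score is maximized over these parameters as well. Calibrating the scan requires the tail of the maximum of a field that is a random walk in one direction and smooth in the others.

First-order approximations are available in many cases. Rabinowitz and Siegmund (1997) treat smoothed Poisson fields. Chan and Zhang (2007) and Chan (2009) treat moving sums of a homogeneous marked process with a fixed score. Chan and Lai (2003, 2006) study nonlinear scans of random walks and asymptotically Gaussian fields. Siegmund, Yakir and Zhang (2010) and Yakir (2013) develop a general method based on change of measure. For non-homogeneous counts, Duwage and Wu (2026) use an extreme value calibration with estimated parameters.

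Less is known about the size of the error. Very accurate approximations exist for unweighted counts (Haiman, 2000). For general scores the closest result is that of Fang and Siegmund (2016). They consider moving sums of identically distributed variables, with no nuisance parameter and a threshold proportional to the window length. In our notation their relative error is $O((\log x)^2/x)$.

Our starting point is Zhang, Yakir, Xia and Siegmund (2014), referred to below as ZYXS. Their Section 6 gives first-order formulas for a scan over location and smooth parameters, and a modification for non-homogeneous rates, without an error estimate. They observe substantial effects from the edge of the parameter set and compensate by a correction that they describe as ad hoc.

We determine the edge term and the exact overshoot factor, and prove that the resulting formula has relative error $O(1/x)$. The threshold may be anywhere between a large constant and a multiple of the expected number of points in a window. The bound also shows how much roughness in the baseline rate can be tolerated. To our knowledge no error rate was previously known for these scans when a nuisance parameter is maximized. In the case analogous to that of Fang and Siegmund, the logarithmic factor disappears.

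Several ingredients are borrowed. The change of measure and the choice of tilt follow ZYXS. Counting each clump of exceedances once follows Arratia, Goldstein and Gordon (1990) and Fang and Siegmund. Locating a smooth maximum on a face of the parameter set is the Kac–Rice approach of Taylor, Takemura and Adler (2005) and Azaïs and Wschebor (2009). The edge term has the form familiar from smooth Gaussian fields (Siegmund and Worsley, 1995). Two further steps give the sharp rate: a perturbation bound for the local random walk that remains valid at arbitrarily high coverage, and a local limit expansion applied separately at each distance from the clump.

Section 2 describes two examples and Section 3 states the results. Section 4 studies moments and the local field, and Section 5 proves the approximations. Section 6 verifies the conditions for the examples and shows that the rate is sharp. Section 7 discusses what remains open.

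## 2. Examples from Paired-End Sequencing

Both examples are taken from ZYXS.

### 2.1. The mixture statistic

Read pairs occur at rate $\rho(u)$ and carry standardized insert lengths $y$, which are standard normal under the null hypothesis. A variant shifts a proportion $r$ of the lengths by $w$. The score

$$g(y;w,r)=\log\{1-r+re^{wy-w^2/2}\}\tag{2.1}$$

is summed over a window of length $\delta$. The scan maximizes over location and over either or both of $w$ and $r$.

### 2.2. Bracketing pairs

In the more detailed model a pair is scored at $t$ only if its reads lie on opposite sides of the proposed variant. If the first read ends at $u$, the condition is $u\le t<u+b(y)$. Here $b(y)$ is the gap between the reads, less the length of the variant in the case of a deletion. The rate of pairs is proportional to the product of the read rates at the two ends, so it depends on both $u$ and $y$.

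## 3. The Model and Its False Positive Rate

### 3.1. Framework and notation

Let $N$ be a Poisson process of points $(u,y)$, $u\in\mathbb R$, with intensity $\lambda(du,dy)=\rho(u,y)\,du\,F(dy)$, where $F$ is a probability measure. Define

$$W_t=\{(u,y):u\le t<u+b(y)\},\qquad \Omega_t(dy)=F(dy)\int_{t-b(y)}^t\rho(u,y)\,du .$$

The score $g(y;\theta)$ is indexed by a compact rectangle $\Theta\subset\mathbb R^d$ with non-empty interior. We allow $d=0$, meaning a fixed score. Let $D$ denote differentiation in $\theta$, and write $\dot g=(g,Dg)\in\mathbb R^{1+d}$, with the same notation for other functions. We assume the following.

**(A1)** The score is $C^3$ in $\theta$, and $|D^jg(y;\theta)|\le G(y)$ for $0\le j\le3$. Here $G\ge1$ and $\int e^{sG}dF<\infty$ for all $s$.

**(A2)** For every $\theta$, $F\{g(\cdot;\theta)>0\}>0$. If $\theta'\ne\theta$, then $g(\cdot;\theta')$ is not almost everywhere a positive multiple of $g(\cdot;\theta)$.

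**(A3)** For some $c_0>0$, $\int\{1-\cos(v\cdot\dot g)\}dF\ge c_0\min(1,|v|^2)$ for all $\theta$ and all $v\in\mathbb R^{1+d}$.

The last condition is a uniform Cramér condition. Put

$$Z(t,\theta)=\int_{W_t}g\,dN,\qquad \psi(\beta;t,\theta)=\int(e^{\beta g}-1)\,d\Omega_t .$$

For a threshold $x$, let $\beta=\beta(t,\theta)>0$ solve

$$J(\beta;t,\theta):=\beta\,\partial_\beta\psi-\psi=x .\tag{3.1}$$

The kernel is $k=\beta g$, and the log likelihood ratio is

$$\ell(t,\theta)=\beta Z(t,\theta)-\psi(\beta;t,\theta).$$

The location ranges over a set $\mathcal T$. For $\Delta>0$ this is the intersection of $[0,m]$ with any grid of spacing $\Delta$. For $\Delta=0$ it is $[0,m]$. The number $n$ below measures the coverage of a window.

**(A4)** For a constant $K\ge1$,

$$\frac\delta K\le b\le\delta,\qquad \frac nK\le\delta\rho\le Kn,\qquad x\le Kn,\qquad m\ge\delta,\qquad 0\le\Delta\le\frac{K\delta}x .$$

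Points enter the window at rate $\rho^+(t,y)=\rho(t,y)$ and leave at rate $\rho^-(t,y)=\rho(t-b(y),y)$. Let $V$ be a nondecreasing function such that

$$\delta\,|\rho^\pm(t,y)-\rho^\pm(s,y)|\le n\,|V(t)-V(s)|$$

for all $s,t,y$. Then $\bar V=(\delta/m)\{V(m+2\delta)-V(-\delta)\}$ measures the average relative variation of the rate per window. Jumps in the rate are allowed.

### 3.2. Approximate p-values

Define $\sigma$, $\Sigma$ and $\Gamma$, which are functions of $(t,\theta)$, by

$$\sigma^2=\int k^2e^k d\Omega_t,\qquad \Sigma=\int Dk\,(Dk)'e^kd\Omega_t,\qquad x\Gamma=\int\dot k\,\dot k'e^kd\Omega_t .$$

Differentiating (3.1) gives $\int k\,Dk\,e^kd\Omega_t=0$, so $x\Gamma$ is block diagonal with blocks $\sigma^2$ and $\Sigma$. The local random walk has exponent

$$\kappa(s)=\int\Big[\rho^+\{e^{sk}-1-s(e^k-1)\}+\rho^-\{e^{(1-s)k}-1-(1-s)(e^k-1)\}\Big]dF,$$

where the rates are evaluated at $t$. Put

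$$H(t,\theta)=\exp\left\{\frac1{2\pi}\int_{-\infty}^\infty\log\left|\frac{1-e^{\Delta\kappa(1/2+iv)}}\Delta\right|\frac{dv}{v^2+1/4}\right\}.\tag{3.2}$$

For $\Delta=0$, the quantity inside the absolute value is read as $-\kappa(1/2+iv)$.

For a face $\Pi$ of $\Theta$, including $\Theta$ itself, let $\Sigma_\Pi$ be the submatrix of $\Sigma$ belonging to the coordinates that vary on $\Pi$. Set

$$c_\Theta=\frac{(\det\Sigma)^{1/2}}{(2\pi)^{(d+1)/2}\sigma},\qquad c_\Pi=\frac{(\det\Sigma_\Pi)^{1/2}}{2(2\pi)^{d/2}\sigma}\quad\text{if }\dim\Pi=d-1,$$

and $c_\Pi=0$ for smaller faces. Empty determinants equal one, and an integral over a point means evaluation. Finally, let

$$\gamma(t)=e^{-x}\sum_\Pi\int_\Pi H\,c_\Pi\,d\theta,\qquad \Lambda=\Delta\sum_{t\in\mathcal T}\gamma(t).\tag{3.3}$$

For $\Delta=0$ put $\Lambda=\int_0^m\gamma(t)\,dt$.

**Theorem 1.** *Assume (A1)–(A4). There are constants $C$ and $x_0$, depending only on $F,g,\Theta,K$, such that for $x\ge x_0$,*

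$$\Big|\log\mathbb P\Big\{\sup_{\mathcal T\times\Theta}\ell\le x\Big\}+\Lambda\Big|\le\frac{C(1+\bar V)}x\,\Lambda .\tag{3.4}$$

*Consequently,*

$$\left|\frac{\mathbb P\{\sup_{\mathcal T\times\Theta}\ell>x\}}{1-e^{-\Lambda}}-1\right|\le\frac{C(1+\bar V)}x .$$

The second assertion follows from the first by concavity of $1-e^{-\Lambda}$. No upper bound is placed on $m$ or $n$.

*Remark 1.* In the homogeneous mixture model, $\kappa'(1)=\beta\rho[\xi(\beta)-\xi(0)]$, where $\xi(\beta)=\int ge^{\beta g}dF$. For a constant threshold, the formulas in Section 6.1 of ZYXS keep only the term $\Pi=\Theta$ in (3.3). They also replace $H/\kappa'(1)$ by the overshoot function $\nu$ for normal random walks. The ratio $H/\kappa'(1)$ is the exact overshoot factor. For a fixed score and a homogeneous rate this factor appears, in other forms, in Chan and Zhang (2007) and Chan (2009). Fourier formulas for such constants go back to Woodroofe (1979).

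*Remark 2.* When $d\ge1$, the ratio of the edge term to the interior term has exact order $x^{-1/2}$, by Lemmas 1 and 4 below. For bounded $\bar V$, omitting it therefore understates $-\log\mathbb P\{\sup\ell\le x\}$ by that relative order. For $d=1$ and a homogeneous rate, the ratio tends to $(\pi/x)^{1/2}/s$ as $n\to\infty$, where $s$ is the length of the curve $g/\|g\|$ in $L^2(F)$. At $x=12$ and $s=1$ this is about one half.

### 3.3. Thresholds that depend on the nuisance parameter

Now let the threshold be a function $x(\theta)$, which replaces $x$ in (3.1). Elsewhere let $x=\min_\Theta x(\theta)$. For example, in a homogeneous process the event $\{\sup Z>z\}$, with $z>\max_\theta\mathbb EZ$, corresponds to $x(\theta)=\sup_\beta(\beta z-\psi)$. Let $\phi_Q$ denote the centered normal density with covariance $Q$.

**Theorem 2.** *Assume (A1)–(A4) and $d\ge1$. Suppose that $x(\theta)$ is $C^3$, that $|D^jx(\theta)|\le Kx$ for $0\le j\le3$, and that $x(\theta)\ge(1+1/K)x$ on the boundary of $\Theta$. Define $\Lambda$ as before from*

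$$\gamma(t)=\int_\Theta e^{-x(\theta)}\,H\,\det\{\Sigma+D^2x(\theta)\}\;\phi_{x\Gamma}(0,Dx(\theta))\,d\theta .$$

*Then, with constants as in Theorem 1 and $x\ge x_0$,*

$$\Big|\log\mathbb P\Big\{\sup_{\mathcal T\times\Theta}[\ell(t,\theta)-x(\theta)]\le0\Big\}+\Lambda\Big|\le C\big(x^{-1/2}+\bar V/x\big)\Lambda .$$

The minimum of $x(\theta)$ need not be unique or nondegenerate.

## 4. Moments and the Local Field

By rescaling, take $\delta=1$. Assume that $x$ is large and, until the end of Section 5.2, that $\Delta>0$ and the threshold is constant. Put $\epsilon=(x/n)^{1/2}\le K^{1/2}$.

Positive constants $c,C$ depend only on $F,g,\Theta,K$ and on any fixed exponent under discussion. We write $A\asymp B$ if $c\le A/B\le C$. A quantity is *negligible* if it is $O(x^{-p})$ for every $p$.

### 4.1. Moment bounds

**Lemma 1.** *The following hold uniformly in $t$ and $\theta$.*

*(a) We have $\beta\asymp\epsilon$ and $|\beta(t,\theta)-\beta(t',\theta)|\le C\epsilon|t-t'|$. Also $|D^jk|\le C\epsilon G$ for $j\le3$.*

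*(b) For each fixed $s\ge0$,*

$$\int\{1-\cos(v\cdot\dot k)\}e^{-sG}dF\ge c\min(1,\epsilon^2|v|^2).$$

*In particular $\int(v\cdot\dot k)^2e^{-sG}dF\ge c\epsilon^2|v|^2$, and the eigenvalues of $\Gamma$ lie in $[c,C]$.*

*(c) Let $k,k_1$ be the kernels at $(t,\theta),(t,\theta_1)$, and let*

$$\mathrm{KL}(\theta,\theta_1)=\int\{e^{k_1}-e^k-e^k(k_1-k)\}\,d\Omega_t .$$

*For each fixed $r_0>0$, $\mathrm{KL}(\theta,\theta_1)\ge cx$ when $|\theta-\theta_1|\ge r_0$.*

*Proof.* As $A\to\infty$, the set $\{G>A\}$ contributes $o(1)\min(1,|v|^2)$ to the integral in (A3), uniformly. Thus (A3) remains true with the weight $e^{-sG}$ and a smaller constant. Letting $v\to0$ gives $\int(v\cdot\dot g)^2e^{-sG}dF\ge c|v|^2$.

The density $n^{-1}d\Omega_t/dF$ lies in $[c,C]$ and is Lipschitz in $t$. Also

$$J=\beta^2\int g^2\int_0^1se^{s\beta g}\,ds\,d\Omega_t,\qquad \partial_\beta J=\beta\int g^2e^{\beta g}d\Omega_t>0 .$$

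By (A2) and Dini's theorem, $J/n\to\infty$ uniformly as $\beta\to\infty$. Hence (3.1) has a unique solution, and $\beta\le C$. For bounded $\beta$ we have $J\asymp n\beta^2$, so $\beta\asymp\epsilon$.

Write $\beta=\epsilon z$, with $z$ in a fixed compact subset of $(0,\infty)$. The function $J/x$ has bounded derivatives in $(z,\theta)$ up to order three, is Lipschitz in $t$, and has $z$-derivative at least $c$. The implicit function theorem gives (a).

The vector $\dot k/\epsilon$ is the image of $\dot g$ under a bounded linear map with bounded inverse, which gives (b). Finally, $\mathrm{KL}\ge cx\int\{(k-k_1)/\epsilon\}^2e^{-CG}dF$. Thus (c) follows from (A2) and compactness. ∎

A *strip* is a set $\{u_0(y)<u\le u_1(y)\}$, and its width is $\sup(u_1-u_0)$. A *tilt* is a law $\mathbb P^*$ under which $N$ is Poisson with intensity $e^{k^*}\lambda$, where $|k^*|\le C\epsilon G$. We write $\tilde N$ for $N$ minus its intensity under the law in use. For a strip $S$ and the kernel at any fixed location, put

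$$\ell_S(\theta)=\int_Sk\,dN-\int_S(e^k-1)\,d\lambda .$$

We shall use the inequality

$$\sup_\Theta e^f\le C\big(1+\sup_\Theta|Df|\big)^d\int_\Theta e^f d\theta ,\tag{4.1}$$

which follows by integrating over a small ball about a maximizer.

**Lemma 2.** *Let $(S_h)$ be a finite increasing family of strips of width at most $Cj/x$, where $j\ge1$. Under any tilt, and for every fixed $p\ge1$:*

*(a) $|\mathbb E^*D^i\ell_{S_h}(\theta)|\le Cj$ for $i\le3$.*

*(b) $\big\|\max_h\sup_\theta|D^i(\ell_{S_h}-\mathbb E^*\ell_{S_h})|\big\|_p\le Cj^{1/2}$ for $i\le2$.*

*(c) If $j=1$, then $\mathbb E^*\exp\{p\max_h\sup_\theta|\ell_{S_h}|\}\le C$.*

*Proof.* The mean is $\int_{S_h}(ke^{k^*}-e^k+1)\,d\lambda$. The integrand and its first three derivatives are $O(\epsilon^2e^{CG})$, and $n\epsilon^2=x$. This proves (a).

For fixed $\theta$ and $i\le3$, each component of $j^{-1/2}\int_{S_h}D^ik\,d\tilde N$ is a martingale in $h$. By the same estimate its cumulant generating function is bounded at every fixed real argument. Doob's inequality then bounds all exponential moments of its maximal absolute value.

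Morrey's inequality, $\sup|f|^q\le C\int(|f|^q+|Df|^q)\,d\theta$ for $q>d$, now gives (b). For (c), apply (4.1) to $\pm p\ell_{S_h}$ and use the Cauchy–Schwarz inequality. ∎

### 4.2. The local random walk

Put

$$a=\Delta\lceil1/(x\Delta)\rceil\asymp1/x,\qquad L=\lceil(\log x)^2\rceil .$$

Move the origin to a grid point. *Block $j$* consists of the grid points in $[ja,(j+1)a)$. An *exceedance* is a grid point $t$ with $\sup_\theta\ell(t,\theta)>x$.

For grid points $0\le h\le La<1/K$, define

$$Y_h(\theta)=\ell_{W_h\setminus W_0}(\theta)-\ell_{W_0\setminus W_h}(\theta),$$

using the kernel at location $0$. The two sets here are strips of width $h$ that increase with $h$.

Freezing the kernel has little effect. Write $\beta_h=\beta(h,\theta)$ and $\psi_h=\psi(\cdot;h,\theta)$. By (3.1), $\ell(h,\theta)>x$ is equivalent to $Z(h,\theta)>\psi_h'(\beta_h)$. This in turn is equivalent to

$$\ell(0,\theta)+Y_h(\theta)>x-\{\psi_h(\beta_0)-\psi_h(\beta_h)-(\beta_0-\beta_h)\psi_h'(\beta_h)\}.$$

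By convexity and Lemma 1(a), the term in braces lies in $[0,Cxh^2]$. Hence

$$\ell(0,\theta)+Y_h(\theta)>x\ \Longrightarrow\ \ell(h,\theta)>x\ \Longrightarrow\ \ell(0,\theta)+Y_h(\theta)>x-Cxh^2.\tag{4.2}$$

Fix $\theta$, let $d\mathbb P_\theta=e^{\ell(0,\theta)}d\mathbb P$, and write $Y_h=Y_h(\theta)$. Label each entering or leaving point by the time $u$ at which it enters or leaves. Under $\mathbb P_\theta$ these points form a Poisson process $N'$ with intensity

$$\mu=\begin{cases}\rho^+(u,y)\,du\,F(dy)&\text{for entering points},\\ e^{k}\rho^-(u,y)\,du\,F(dy)&\text{for leaving points}.\end{cases}\tag{4.3}$$

Let $\tilde k_h$ equal $k\,1\{u\le h\}$ for entering points and $-k\,1\{u\le h\}$ for leaving points. Then

$$Y_h=\int\tilde k_h\,dN'-\int(e^{\tilde k_h}-1)\,d\mu .\tag{4.4}$$

Thus $Y$ has independent increments and $e^Y$ is a martingale with mean one.

Let $M_j$ be the maximum of $Y$ on block $j$, so that $M_0\ge0$. We have

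$$\mathbb E_\theta\exp\{\tfrac32M_0+\tfrac34M_j\}\le Ce^{-cj}.\tag{4.5}$$

To see this, factor the expectation over blocks. The first and last factors are bounded by Lemma 2(c). An intermediate increment $X$ satisfies

$$\log\mathbb E_\theta e^{3X/4}\le-c\,an\int k^2e^{-CG}dF\le-c .$$

Only the bounds $n/K\le\rho^\pm\le Kn$ were used. Lemma 2 and (4.5) therefore apply to every walk of the form (4.3)–(4.4) whose rates obey these bounds.

### 4.3. Non-homogeneous rates and the overshoot constant

We wish to replace the rates by their values at $0$. At high coverage this changes many points, so the two walks cannot be coupled to agree. The next lemma avoids a coupling. It uses Mecke's formula,

$$\mathbb E\int f(z,N')\,N'(dz)=\int\mathbb Ef(z,N'+\delta_z)\,\mu(dz),$$

where $\delta_z$ is a unit mass at $z$ (Last and Penrose, 2018, Theorem 4.1).

**Lemma 3.** *Let $\mu_0,\mu_1$ be intensities of the form (4.3) on the time interval $(0,a]$, with rates in $[n/K,Kn]$ and $|d\mu_1/d\mu_0-1|\le\omega$. Let $X$ be the walk (4.4) built from $\mu_s$. For $A\ge1$ and $B\ge0$ put*

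$$\Psi_s(A,B)=\mathbb E\max\Big\{A,\ \max_{0<h<a}e^{X_h},\ Be^{X_a}\Big\}.$$

*Then $|\Psi_1(A,B)-\Psi_0(A,B)|\le C\omega\{1+\min(A,B)\}$.*

*Proof.* Set $\mu_s=(1-s)\mu_0+s\mu_1$. Then $\mu_1-\mu_0=\zeta\mu_s$ with $|\zeta|\le C\omega$. Write the maximum as $\Xi=\max_h\alpha_he^{X_h}$, where $\alpha_0=A$, $\alpha_a=B$ and the other weights are one. Let $\hat h$ be the smallest maximizer.

Let $p_{h,s}$ be the density of the Poisson law with intensity $e^{\tilde k_h}\mu_s$ relative to the one with intensity $\mu_0$. Then $\Psi_s$ is the integral of $\max_h\alpha_hp_{h,s}$. Each density is $C^1$ in $s$, with an integrable bound on its derivative. Wherever a finite maximum of $C^1$ functions is differentiable, its derivative is that of any function attaining it. So $\Psi_s$ is absolutely continuous, and for almost every $s$,

$$\frac{d\Psi_s}{ds}=\mathbb E\Big[\Xi\int\zeta\,(dN'-e^{\tilde k_{\hat h}}d\mu_s)\Big]=\int\zeta(z)\,\mathbb E\mathcal R(z)\,\mu_s(dz).$$

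Here $\mathcal R(z)=\Xi^z-\Xi e^{\tilde k_{\hat h}(z)}$, and a superscript $z$ means that the point $z$ has been added to $N'$.

Evaluating each maximum at the other maximizer gives

$$\Xi^z\ge\Xi\, e^{\tilde k_{\hat h}(z)},\qquad \Xi\ge\Xi^z e^{-\tilde k_{\hat h^z}(z)}.$$

Therefore

$$0\le\mathcal R(z)\le\Xi^z\{1-e^{-\tilde k_{\hat h^z}(z)}\}-\Xi\{e^{\tilde k_{\hat h}(z)}-1\}.$$

A second use of Mecke's formula yields $\int\mathbb E\mathcal R\,d\mu_s\le\mathbb E[\Xi\tau_{\hat h}]$, where

$$\tau_h=\int(1-e^{-\tilde k_h})\,dN'-\int(e^{\tilde k_h}-1)\,d\mu_s .$$

Observe that $\tau_0=0$ and $\mathbb E[e^{X_a}\tau_a]=0$. The process $\tau$ has independent increments, and its mean and variance are $O(an\epsilon^2)=O(1)$. Hence $\tau^*=\max_h|\tau_h|$ is bounded in $L^2$. So is $e^{X^*}$, where $X^*=\max_hX_h$.

The variable $\Xi\tau_{\hat h}-Be^{X_a}\tau_a$ vanishes when $\hat h=a$. When $\hat h\ne a$, we have $|\Xi\tau_{\hat h}|\le e^{X^*}\tau^*$ and $Be^{X_a}\le\min(A,B)e^{X^*}$. It follows that $\mathbb E[\Xi\tau_{\hat h}]\le C\{1+\min(A,B)\}$. Integration over $s$ completes the proof. ∎

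For $1\le l\le L$ define

$$\mathcal H_l(\theta)=\mathbb E_\theta\Big(e^{M_0}-\max_{1\le j<l}e^{M_j}\Big)^+,$$

where an empty maximum is zero.

**Lemma 4.** *We have $H\asymp x$, and*

$$|\mathcal H_l(\theta)-aH(0,\theta)|\le Ce^{-cl}+C\sum_{0\le j<L}e^{-cj}\{V((j+1)a)-V(0)\}.$$

*Proof.* First let the rates be constant in time. Then $Y$ extends to a random walk on the whole positive grid, with $\mathbb Ee^{sY_h}=e^{h\kappa(s)}$. Put $u_0=0$ and $u_j=\mathbb E\max_{0\le i<j}e^{Y_{i\Delta}}$. Since $\mathbb Ee^{Y_h}=1$,

$$u_{j+1}-u_j=\mathbb E\Big(1-\max_{1\le i\le j}e^{Y_{i\Delta}}\Big)^+,\qquad \mathcal H_l=u_{la/\Delta}-u_{(l-1)a/\Delta}.$$

The first sequence decreases to a limit. Spitzer's (1956) identity states that, for $0<z<1$,

$$\sum_{j\ge0}z^ju_{j+1}=\exp\Big\{\sum_{j\ge1}\frac{z^j}j\,\mathbb E\max(1,e^{Y_{j\Delta}})\Big\}.$$

Now $\mathbb E\max(1,e^{Y_h})=2-\mathbb E\min(1,e^{Y_h})$, and

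$$\min(1,e^y)=\frac1{2\pi}\int\frac{e^{(1/2+iv)y}}{v^2+1/4}\,dv .$$

Consequently,

$$(1-z)\sum_{j\ge0}z^j(u_{j+1}-u_j)=\exp\Big\{\frac1{2\pi}\int\log\big|1-ze^{\Delta\kappa(1/2+iv)}\big|\frac{dv}{v^2+1/4}\Big\}.$$

Since $\operatorname{Re}\kappa(1/2+iv)\le\kappa(1/2)\le-cx$, we may let $z\uparrow1$. This gives $u_{j+1}-u_j\to\Delta H$, and so $\mathcal H_l\to aH$. By (4.5),

$$0\le\mathcal H_l-\mathcal H_{l+1}\le\mathbb E\min(e^{M_0},e^{M_l})\le Ce^{-cl}.$$

Thus $|\mathcal H_l-aH|\le Ce^{-cl}$, and $aH\le\mathcal H_1\le C$. The bound on $\operatorname{Re}\kappa$, together with (3.2) and $\Delta x\le K$, gives $H\ge cx$.

For general rates, replace $\rho^\pm(u,y)$ by $\rho^\pm(0,y)$ on the intervals $(ja,(j+1)a]$, $0\le j<l$, one at a time. The relative change on interval $j$ is at most $\omega_j=K\{V((j+1)a)-V(0)\}$. Note that $\mathcal H_l$ is the expectation of

$$\max_{0\le h<la}e^{Y_h}-\max_{a\le h<la}e^{Y_h}.\tag{4.6}$$

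Condition on the points outside interval $j$, and put

$$B=\max_{(j+1)a\le h<la}e^{Y_h-Y_{(j+1)a}}.$$

For $j=0$ the conditional expectation of (4.6) is $\Psi(1,B)-B$. By Lemma 3 it changes by at most $C\omega_0$.

For $j\ge1$ it is $e^{Y_{ja}}\{\Psi(A_0,B)-\Psi(A_1,B)\}$, where $A_i=\max_{ia\le h\le ja}e^{Y_h-Y_{ja}}\ge1$. This vanishes unless $A_1<A_0=e^{M_0-Y_{ja}}$. Since $1+\min(A,B)\le2\{A(1+B)\}^{1/2}$, Lemma 3 bounds the change in $\mathcal H_l$ by

$$C\omega_j\,\mathbb E\big[e^{(M_0+Y_{ja})/2}\big]\,\mathbb E\big[(1+B)^{1/2}\big]\le C\omega_je^{-cj}.$$

The last step uses (4.5) and the martingale bound $\mathbb P(B>z)\le1/z$. Summing over $j$ proves the lemma. ∎

## 5. Crossing Probabilities

### 5.1. The last block of a clump

Let $E_l$ be the event that block $0$ contains an exceedance and blocks $1,\dots,l-1$ do not.

**Proposition 5.** *Uniformly for $1\le l\le L$,*

$$\mathbb P(E_l)=e^{-x}\Big\{\sum_\Pi\int_\Pi c_\Pi\,\mathcal H_l\,d\theta+O\big(x^{(d-3)/2}\big)\Big\}.$$

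*Proof.* **Step 1: locating the maximum.** Put $f(\theta)=\ell(0,\theta)-x$. Let $\eta_0,\dots,\eta_d$ be independent $N(0,x^{-4})$ variables, independent of $N$, and let $\eta=(\eta_1,\dots,\eta_d)$. The function $f(\theta)+\eta\cdot\theta$ almost surely has a unique maximizer. Indeed, its maximum is convex in $\eta$, hence differentiable almost everywhere, and each maximizer is a subgradient. We decompose $E_l$ according to the relatively open face that contains the maximizer.

For a face $\Pi$, let $I$ be its set of free coordinates and let $\chi_I$ be the density of $\eta_I$. At a maximizer in this face, $\eta_I=-D_If(\theta)$. Condition on $N$ and on the other coordinates of $\eta$, and apply the area formula to $\theta\mapsto-D_If(\theta)$. After changing measure to $\mathbb P_\theta$ we obtain

$$\mathbb P(E_l)=e^{-x}\sum_\Pi\int_\Pi T_\Pi(\theta)\,d\theta,\tag{5.1}$$

where

$$T_\Pi(\theta)=\mathbb E_\theta\big[e^{-f(\theta)}\chi_I(D_If(\theta))\,|\det D_I^2f(\theta)|\,;\ E_l\cap\mathcal M\big].$$

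Here $\mathcal M$ is the event that $\theta$ maximizes $\theta'\mapsto f(\theta')+\tilde\eta\cdot\theta'$, with $\tilde\eta_I=-D_If(\theta)$ and $\tilde\eta_i=\eta_i$ for $i\notin I$. Fix $\Pi$ and $\theta$. It suffices to show that $T_\Pi=c_\Pi\mathcal H_l+O(x^{(d-3)/2})$.

**Step 2: reduction to the random walk.** Let

$$R_j=j+1+\max_{h\le(j+1)a}\sup_{\theta'}|DY_h(\theta')|,\qquad e_j=\min(1,C_1R_j^2/x),$$

where $C_1$ is a large constant. By Lemma 2, $\|R_j\|_p\le C(j+1)$. Let $\mathcal G$ be the event on which

$$\max_{i\le2}\sup_{\theta'}|D^i(f-\mathbb E_\theta f)(\theta')|\le x^{0.6},\qquad |\eta_0|+|\tilde\eta|\le1/x,\qquad C_1R_{L-1}^2\le x .$$

We claim that the complement of $\mathcal G$ contributes negligibly to $T_\Pi$. On $E_l\cap\mathcal M$, (4.2) gives

$$-f(\theta)\le C+C|\tilde\eta|+\max_{h<a}\sup_{\theta'}|Y_h(\theta')| .$$

The last term has bounded exponential moments, and the determinant is $O(x^d)$ in every $L^p$. The function $\chi_I(z)e^{C|z|}$ is $O(x^{2d})$ everywhere and is negligible for $|z|>1/(3x)$. Every other way in which $\mathcal G$ can fail has negligible probability, by Lemma 2 and the normal tail bound. Hölder's inequality proves the claim. The same bounds show that $T_\Pi\le x^C$.

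The mean of $f(\theta')$ is $-\mathrm{KL}(\theta,\theta')$. At $\theta'=\theta$ this has gradient zero and Hessian $-\Sigma$, and its third derivatives are $O(x)$. By Lemma 1, on $\mathcal G$ the eigenvalues of $D^2f$ are at most $-cx$ in a ball of fixed radius about $\theta$. Outside that ball, $f(\theta')-f(\theta)\le-cx$.

Put $U=\dot f(\theta)+(\eta_0,\eta)$, with coordinates $U_0,\dots,U_d$. Let $I^c=\{1,\dots,d\}\setminus I$. For $i\in I^c$ let $s_i=\pm1$ be the outward direction of coordinate $i$. The event $\mathcal M$ implies

$$\mathcal C=\{s_iU_i\ge0\text{ for all }i\in I^c\}.$$

Conversely, on $\mathcal G\cap\mathcal C$ the preceding paragraph gives

$$f(\theta')-f(\theta)+\tilde\eta\cdot(\theta'-\theta)\le-cx|\theta'-\theta|^2\qquad(\theta'\in\Theta).$$

Thus $\mathcal G\cap\mathcal M=\mathcal G\cap\mathcal C$. On this event, for $h$ in block $j$,

$$0\le\sup_{\theta'}\{f(\theta')+Y_h(\theta')\}-f(\theta)-Y_h\le\sup_{z\ge0}\{(1+R_j)z-cxz^2\}\le CR_j^2/x .$$

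Combining this with (4.2), and taking $C_1$ large enough, we find

$$U_0+M_j>e_j\ \Longrightarrow\ \text{block }j\text{ has an exceedance}\ \Longrightarrow\ U_0+M_j>-e_j .$$

The indicator of $E_l$ therefore lies between $w_l^-(U_0)$ and $w_l^+(U_0)$, where

$$w_l^\pm(u)=1\{u+M_0>\mp e_0\}\prod_{1\le j<l}1\{u+M_j\le\pm e_j\}.$$

On $\mathcal G$, the event $\mathcal C$ is the same as $U_{I^c}\in\mathcal O:=\{u:0\le s_iu_i\le2x^{0.6},\ i\in I^c\}$. Hence, up to negligible terms, $T_\Pi$ lies between $e^{-1/x}T^-$ and $e^{1/x}T^+$, where

$$T^\pm=\mathbb E_\theta\big[e^{-U_0}w_l^\pm(U_0)\,\chi_I(D_If)\det(-D_I^2f)\,;\ U_{I^c}\in\mathcal O\big].\tag{5.2}$$

In (5.2) the restriction to $\mathcal G$ has been removed again. This costs a negligible amount by the same Hölder argument, since $e^{-u}w_l^\pm(u)\le e^{M_0+1}$.

**Step 3: a conditional local limit expansion.** For $1\le j\le L$, let $\mathcal F_j$ be generated by the points that enter or leave the window by time $ja$. Let $\chi$ be the density of $(\eta_0,\eta)$, and define

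$$p_j(u)=\mathbb E_\theta\big[\chi(u-\dot f)\det(-D_I^2f)\mid\mathcal F_j\big],\qquad \bar p_j(u_0)=\int_{\mathcal O}p_j(u_0,0_I,u_{I^c})\,du_{I^c}.$$

We show that

$$|\bar p_j(u_0)-c_\Pi|\le Cx^{(d-3)/2}(B_j+|u_0|)^{d+2},\tag{5.3}$$

for variables $B_j\ge1$ with $\|B_j\|_p\le Cj$.

Let $S$ and $Q$ be $x^{-1/2}$ times the integrals of $\dot k$ and $D_I^2k$ against $\tilde N$ over $W_0\cap W_{ja}$. They are independent of $\mathcal F_j$. Let $S_*$ and $Q_*$ be the corresponding integrals over $W_0\setminus W_{ja}$, without the factor $x^{-1/2}$. Then

$$\dot f=x^{1/2}S+S_*,\qquad -D_I^2f=\Sigma_\Pi-x^{1/2}Q-Q_* .$$

Take $B_j=j+|S_*|+|Q_*|$. Its moments are as claimed, by Lemma 2.

Let $\bar\mu$ be $e^k\lambda$ restricted to $W_0\cap W_{ja}$. The characteristic function of $S$ is $e^{\zeta(v)}$, where

$$\zeta(v)=\int\big(e^{iv\cdot\dot k/\sqrt x}-1-iv\cdot\dot k/\sqrt x\big)\,d\bar\mu .$$

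Lemma 1(b) and Taylor's formula give

$$\operatorname{Re}\zeta(v)\le-c\min(n,|v|^2),\qquad \zeta(v)=-\frac{v'\Gamma v}2+\frac{iP_3(v)}{\sqrt x}+O\Big(\frac{j|v|^2+|v|^4}x\Big).$$

Here and below, $P$ with or without a subscript denotes a real odd polynomial with bounded coefficients and degree at most three. Entry by entry,

$$\mathbb E_\theta[Qe^{iv\cdot S}]=\frac{e^{\zeta(v)}}{\sqrt x}\int D_I^2k\,\big(e^{iv\cdot\dot k/\sqrt x}-1\big)d\bar\mu=e^{\zeta(v)}\Big\{iP_1(v)+O\Big(\frac{|v|^2}{\sqrt x}\Big)\Big\}.$$

Under the complex weight $e^{iv\cdot S-\zeta(v)}$, a joint cumulant of $q\ge2$ entries of $Q$ is bounded by $x^{-q/2}\int|D^2k|^qd\bar\mu\le C$. So a fixed monomial in $Q$, multiplied by $e^{iv\cdot S}$, has expectation at most $C(1+|v|)^C|e^{\zeta(v)}|$ in modulus.

The ratio $\det(-D_I^2f)/\det\Sigma_\Pi$ equals $1-x^{1/2}\operatorname{tr}(\Sigma_\Pi^{-1}Q)$ plus a polynomial in $Q$ whose coefficients are $\mathcal F_j$-measurable and $O(B_j^d/x)$. Combining these estimates gives, for $|v|^2\le n$,

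$$\mathbb E_\theta\Big[\frac{\det(-D_I^2f)}{\det\Sigma_\Pi}e^{iv\cdot S}\Bigm|\mathcal F_j\Big]=e^{-v'\Gamma v/2}\Big\{1+\frac{iP_2(v)}{\sqrt x}\Big\}+O\Big(\frac{B_j^{d+1}}xe^{-c|v|^2}\Big).$$

Convolution with the noise multiplies this transform by $\exp\{-|v|^2/(2x^5)\}$. On $|v|^2\le n$, the resulting change is absorbed in the error. On $|v|^2>n$, the product has integral $O(B_j^dx^Ce^{-cn})$, and $n\ge x/K$. Fourier inversion therefore gives, uniformly in $u$,

$$p_j(u)=\frac{\det\Sigma_\Pi}{x^{(d+1)/2}}\Big[\phi_\Gamma(z)\Big\{1+\frac{P(z)}{\sqrt x}\Big\}+O\Big(\frac{B_j^{d+1}}x\Big)\Big],\qquad z=\frac{u-S_*}{\sqrt x}.\tag{5.4}$$

Let $q=d-\dim\Pi$. Integrating over $\mathcal O$ and changing variables to $z_{I^c}$ produces a prefactor of order $x^{(d-1-q)/2}$. The remainder in (5.4) contributes this prefactor times $O(B_j^{d+1}x^{0.1q-1})$, which is within (5.3). For the main term there are three cases.

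- If $q=0$, then $|z|\le(B_j+|u_0|)/\sqrt x$. Since $\phi_\Gamma$ is even and $P$ is odd, the main term is $\phi_\Gamma(0)+O(|z|^2+|z|/\sqrt x)$. The value $\phi_\Gamma(0)$ gives $c_\Theta$.
- If $q=1$, the integral of the main term is the integral of $\phi_\Gamma$ over a half-axis, plus $O((B_j+|u_0|)/\sqrt x)$. By symmetry this is half the marginal density of the other coordinates at zero. That gives $c_\Pi$.
- If $q\ge2$, the integral is bounded and the prefactor is already $O(x^{(d-3)/2})$.

This proves (5.3).

**Step 4: summation over distance.** Applying (5.3) with $j=L$ would lose a power of $\log x$. Instead we drop the superscript $\pm$ and write

$$w_l=w_1-\sum_{j=1}^{l-1}(w_j-w_{j+1}).$$

The $j$th difference is $\mathcal F_{j+1}$-measurable and takes values in $[0,1]$. Substituting it for $w_l$ in (5.2) gives

$$\mathbb E_\theta\int e^{-u}(w_j-w_{j+1})(u)\,\bar p_{j+1}(u)\,du .$$

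The difference vanishes unless $u>-z-1$, where $z=\min(M_0,M_j)$. Since $M_0\ge0$,

$$\int_{-z-1}^\infty e^{-u}(1+|u|)^{d+2}du\le C(e^{z/2}+e^{3z/2})\le Ce^{M_0+M_j/2}.$$

The same argument applies to $w_1$, with $j=0$. By (5.3), (4.5) and Hölder's inequality with exponents $3$ and $3/2$,

$$\Big|T^\pm-c_\Pi\,\mathbb E_\theta\int e^{-u}w_l^\pm(u)\,du\Big|\le Cx^{(d-3)/2}\sum_{j\ge0}(j+1)^{d+2}e^{-cj}\le Cx^{(d-3)/2}.$$

If all the $e_j$ were zero, the expectation on the left would be $\mathcal H_l$. Setting them to zero changes $w_l^\pm(u)$ only when $u>-M_0-1$ and $|u+M_j|\le e_j$ for some $j$. The expectation therefore changes by at most

$$C\sum_{j<l}\mathbb E_\theta\big[e_j\min(e^{M_0},e^{M_j})\big]\le\frac Cx\sum_{j\ge0}(j+1)^2e^{-cj}\le\frac Cx .$$

Since $c_\Pi=O(x^{(d-1)/2})$ and $\mathcal H_l\le C$, the proposition follows. ∎

### 5.2. The whole scan

Let $\mathcal A_i$ be the event that block $i$ contains an exceedance.

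**Lemma 6.** *For $j\ge0$, $\ \mathbb P(\mathcal A_i\cap\mathcal A_{i+j})\le Cx^{2d}\exp\{-x-c\min(j,x)\}$.*

*Proof.* Take $i=0$ and put $f(\theta,\theta_1)=\{\ell(0,\theta)+\ell(ja,\theta_1)\}/2$. By (4.2), the event implies $\sup f\ge x-R$. Here $R$ is one plus the sum, over the two blocks, of the largest absolute value of the local field started at that block. Applying (4.1) on $\Theta^2$ bounds the probability by

$$Ce^{-x}\iint\mathbb E[e^{f}]\ \mathbb E^*\big[(1+\sup|Df|)^{2d}e^R\big]\,d\theta\,d\theta_1 ,$$

where $\mathbb P^*$ is the tilt with density proportional to $e^{f(\theta,\theta_1)}$. By Lemma 2, the second expectation is $O(x^{2d})$.

Extend the two kernels $k,k_1$ by zero outside their windows. Then

$$\mathbb Ee^f=\exp\Big\{-\frac12\int(e^{k/2}-e^{k_1/2})^2d\lambda\Big\}.$$

Every $y$-section of $W_{ja}\setminus W_0$ has length at least $\min(ja,1/K)$. By Lemma 1(b), the integral is at least $c\min(j,x)$. ∎

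*Proof of Theorem 1.* First suppose that the scanning set consists of whole blocks $1,\dots,\bar m$. Let $\mathcal B_i$ be the event that no scanned block after $i$ contains an exceedance, and put $\pi_i=\mathbb P(\mathcal A_i\mid\mathcal B_i)$. The probability of no exceedance is $\prod_i(1-\pi_i)$.

Let $q=\lceil1/a\rceil$, so that $L\le q\le Cx$. Events determined by blocks up to $i$ are independent of $\mathcal B_{i+q}$. By Lemma 6, $\mathbb P(\mathcal A_i)\le p_*:=Cx^{2d}e^{-x}$. Backward induction, as in the local lemma of Erdős and Lovász (1975), gives

$$\pi_i\le p_*\frac{\mathbb P(\mathcal B_{i+q})}{\mathbb P(\mathcal B_i)}\le p_*(1-2p_*)^{-q}\le2p_* .$$

In particular, $\mathbb P(\mathcal B_{i+j})/\mathbb P(\mathcal B_i)=1+O(qp_*)$ for $0\le j\le3q$.

Put $l_i=\min(L,\bar m-i+1)$, and let $E^{(i)}$ be the event $E_{l_i}$ started at block $i$. It is independent of $\mathcal B_{i+2q}$. The event $E^{(i)}\cap\mathcal B_{i+2q}$ contains $\mathcal A_i\cap\mathcal B_i$, and their difference has probability at most

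$$\mathbb P(\mathcal B_{i+3q})\sum_{j=L}^{2q}\mathbb P(\mathcal A_i\cap\mathcal A_{i+j}).$$

By Lemma 6, $-\log(1-\pi_i)$ therefore differs from $\mathbb P(E^{(i)})$ by $e^{-x}$ times a negligible quantity.

Let $t_i$ be the first point of block $i$, and put $\gamma_*=e^{-x}x^{(d-1)/2}$. Lemmas 1 and 4 give $a\gamma(t)\asymp\gamma_*$, so $\Lambda\asymp mx\gamma_*$. By Proposition 5 and Lemma 4,

$$|\mathbb P(E^{(i)})-a\gamma(t_i)|\le C\gamma_*\Big[\frac1x+e^{-cl_i}+\sum_{j<L}e^{-cj}\{V(t_i+(j+1)a)-V(t_i)\}\Big].$$

Suppose the blocks lie in $[-a,m+a]$, so that $\bar m\le Cmx$. For fixed $j$, the increments of $V$ sum over $i$ to at most $(j+1)m\bar V$. Hence

$$-\log\mathbb P(\text{no exceedance})=a\sum_i\gamma(t_i)+O\{m\gamma_*(1+\bar V)\}.\tag{5.5}$$

A general $\mathcal T$ lies between the union of the blocks it contains and the union of the blocks it meets. These differ by at most two blocks. So (5.5) holds for $\mathcal T$, with the sum taken over block origins in $\mathcal T$. There are $a/\Delta$ ways to align the blocks with the grid, and averaging over them turns the sum into $\Lambda$. This proves (3.4) for $\Delta>0$.

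For $\Delta=0$, apply (3.4) to the nested grids $t_0+2^{-j}\mathbb Z$ and average over $t_0\in[0,1]$. The field is right continuous in $t$ and almost surely has no jump at $m$. For each $t_0$, the probabilities therefore converge to that of the continuous scan.

The average of $\Lambda$ is $\int_0^m\gamma\,dt$, computed with spacing $2^{-j}$. It converges to its value at $\Delta=0$ by dominated convergence, because

$$cx\le\Delta^{-1}\big|1-e^{\Delta\kappa(1/2+iv)}\big|\le|\kappa(1/2+iv)|\le Cx(1+v^2).\tag{5.6}$$

This completes the proof. ∎

### 5.3. Variable thresholds

*Proof of Theorem 2.* The ratio $x(\theta)/x$ is at least one and has three bounded derivatives. The proofs of Lemmas 1–4 and 6 thus apply as written, and (4.2) holds with $x(\theta)$ as the level. None of them used the block diagonal form of $\Gamma$.

In Proposition 5 take $f(\theta)=\ell(0,\theta)-x(\theta)$. The factor $e^{-x}$ in (5.1) becomes $e^{-x(\theta)}$ inside the integral. Put

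$$I_0=\int_\Theta e^{-x(\theta)}d\theta\ge cx^{-d}e^{-x},$$

where the inequality is (4.1). The bound $T_\Pi\le x^C$ still holds, and the other factors in $\gamma$ are also polynomially bounded. So the set $\{x(\theta)>x+L\}$ contributes only a negligible multiple of $I_0$ to (5.1) and to $\gamma$. This set contains the boundary of $\Theta$.

Any remaining $\theta$ is at distance at least $c$ from the boundary. For a unit vector $e$ and $s=x^{-1/3}$,

$$x(\theta+se)+x(\theta-se)-2x(\theta)\ge-2L .$$

Taylor's formula gives $e'D^2x(\theta)e\ge-CLx^{2/3}$. Hence the eigenvalues of $\Sigma+D^2x(\theta)$ are positive and of order $x$. Moreover,

$$\mathbb E_\theta f(\theta')=x(\theta)-x(\theta')-\mathrm{KL}(\theta,\theta')\le L-\mathrm{KL}(\theta,\theta').$$

These are the two facts about the mean that Step 2 needs for $\Pi=\Theta$.

In Step 3, $\Sigma_\Pi$ is replaced by $\Sigma+D^2x(\theta)$, and (5.4) holds with $z=\{u+(0,Dx(\theta))-S_*\}/\sqrt x$. Since $\phi_\Gamma$ is Lipschitz and $P\phi_\Gamma$ is bounded,

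$$\bar p_j(u_0)=\det\{\Sigma+D^2x(\theta)\}\,\phi_{x\Gamma}(0,Dx(\theta))+O\big\{x^{(d-2)/2}(B_j+|u_0|)^{d+2}\big\}.$$

Step 4 and Section 5.2 now give (5.5) with $\gamma_*=x^{(d-1)/2}I_0$ and error $O\{m\gamma_*(x^{1/2}+\bar V)\}$.

It remains to check that $a\gamma(t)\ge c\gamma_*$. By the divergence theorem,

$$\int_\Theta|Dx|^2e^{-x(\theta)}d\theta=\int_\Theta\operatorname{tr}(D^2x)\,e^{-x(\theta)}d\theta+O\big(xe^{-(1+1/K)x}\big)\le CxI_0 .$$

Thus at least half of $I_0$ comes from points where $|Dx(\theta)|^2\le Cx$ and $x(\theta)\le x+L$. At those points $\phi_{x\Gamma}(0,Dx(\theta))\ge cx^{-(d+1)/2}$, which gives the lower bound. The averaging over alignments and the passage to $\Delta=0$ are unchanged. ∎

## 6. Analysis of the Examples

### 6.1. The mixture statistic

Let $F$ be standard normal and let $g$ be given by (2.1). Let $\Theta$ be a compact rectangle in $\{w>0,\ 0<r<1\}$; negative $w$ is symmetric. Put $p=re^{wy-w^2/2-g}\in(0,1)$. Then

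$$g=\log\frac{1-r}{1-p},\qquad D_wg=p(y-w),\qquad D_rg=\frac{p-r}{r(1-r)} .$$

Each differentiation of $p$ produces a factor $p(1-p)$, which decays exponentially in $|y|$. So (A1) holds with $G=C(1+|y|)$.

As $y\to\infty$, $g\sim wy$, and in particular $g$ takes positive values. As $y\to-\infty$, $g-\log(1-r)$ is asymptotic to a positive multiple of $e^{wy}$. If two scores are proportional, the second expansion forces their values of $w$ to agree. The first then makes the constant of proportionality one, and their values of $r$ agree. This proves (A2).

The functions $1,g,D_wg,D_rg$ span the same space as

$$1,\qquad p,\qquad\log(1-p),\qquad p\log\{p/(1-p)\}.$$

These are linearly independent, since only the last fails to be analytic at $p=0$, and among the others only the third is unbounded. Hence $y\mapsto e\cdot\dot g$ is analytic and non-constant for every unit vector $e$.

Its derivative is therefore bounded away from zero on some compact interval, and the same interval serves for nearby $(e,\theta)$. Integration by parts on that interval shows that $\int\{1-\cos(s\,e\cdot\dot g)\}dF\ge c$ for all large $s$. Compactness makes this uniform in $(e,\theta)$. For $s$ in a compact subset of $(0,\infty)$, the integral is continuous and positive. For small $s$ it is at least $cs^2$, by Taylor's formula and linear independence. This proves (A3).

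The conditions persist when $w$, $r$ or both are held fixed. Theorem 1 thus covers the likelihood ratio scans of ZYXS over $t$, over $(t,w)$ and over $(t,w,r)$. The rate may be piecewise constant, as when the genome is segmented by coverage.

### 6.2. Bracketing pairs

Suppose that pairs are retained only if their insert lengths fall in a bounded interval on which $b$ is bounded away from zero. Then $F$ is a truncated normal law. Assume also that each score is positive somewhere in the interval.

By analyticity, the linear independence and non-proportionality just proved hold on this interval, so (A1)–(A3) follow as before. If the logarithm of the read rate has bounded oscillation and Lipschitz constant $O(1/\delta)$, then $\rho$ satisfies (A4) for a suitable $n$, and $\bar V$ is bounded.

For insertions, Theorem 1 allows maximization over both $w$ and $r$. For deletions $w$ enters the window, so it must be held fixed.

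### 6.3. Sharpness of the error bound

Take $d=0$, $g(y)=y$, $F$ standard normal, $b=\delta=m=1$, $\rho=n$ and $\Delta=0$. Fix $x=z^2/2$ and let $n\to\infty$.

The process $Z/\sqrt n$ converges weakly to $B(t)-B(t-1)$, where $B$ is Brownian motion, and its threshold converges to $z$. Also $\sigma\to z$ and $\kappa(1/2+iv)\to-z^2(v^2+1/4)$. By (5.6) and the identity

$$\int\frac{\log(v^2+1/4)}{v^2+1/4}\,dv=0,$$

we get $H\to z^2$ and $\Lambda\to z\phi(z)$. Here $\phi$ and $\Phi$ are the standard normal density and distribution function.

The formula of Slepian (1961), see also Shepp (1971), is

$$\mathbb P\Big\{\max_{0\le t\le1}[B(t)-B(t-1)]\le z\Big\}=\Phi(z)^2-\phi(z)\{z\Phi(z)+\phi(z)\}.$$

Its negative logarithm is $z\phi(z)\{1+1/x+O(x^{-2})\}$. Since (3.4) is uniform in $n$, its factor $1/x$ cannot be replaced by $o(1/x)$.

## 7. Summary and Discussion

For likelihood ratio scans over location and smooth parameters, formula (3.3) gives the false positive rate with the sharp relative error $O(1/x)$ when $\bar V$ is bounded. Beyond the first-order formula, it requires only an integral over the boundary of the parameter set and a one-dimensional integral for the overshoot. It remains asymptotically correct whenever $\bar V=o(x)$, that is, whenever the rate changes little on average over the length of a clump.

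Several questions remain. The constants in the bounds are not evaluated, and no simulations are reported here. For thresholds that depend on $\theta$ we have proved only the rate $x^{-1/2}$, and only when the threshold is smallest in the interior. Lattice scores are excluded by (A3), and coverage much smaller than the threshold is excluded by (A4). We have also not treated windows of unknown length, or kernels that vary smoothly with location, such as the hanging read scores of ZYXS.
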